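\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\QED}{\hfill$\blacksquare$}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\ve}{\varepsilon}

\title{\bf Statistically Lossless Sketches of Stochastic Block Models: A Sharp Threshold and the Optimal Size at Logarithmic Signal}
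\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized sketches of an adjacency matrix can preserve the error rates of spectral clustering. We ask how many bits a sketch needs to preserve all the information about the model, in the sense of asymptotic sufficiency. We answer this for stochastic block models with a fixed number of communities, a link matrix of any rank, and a signal per node of order $\log n$, away from the critical parameter values. There is a sharp threshold, given by Kullback--Leibler divergences. Below it the edges between two communities cost their full entropy, and above it they cost a vanishing fraction of it. For two symmetric communities and average degree much larger than $\log n$, the threshold is one eighth of the exact recovery threshold. The smallest size is $n^{o(1)}(n+pn^{2-\kappa})$, where $p$ is the scale of the edge density and $\kappa$ is explicit. A combination of random projection and non-uniform edge selection attains these bounds. The lower bounds hold for every sketch and every fixed error level below one. If the signal is $o(\log n)$ but bounded below, and the log-odds are not additive, no constant fraction of the entropy can be saved. In that case even a synthetic network with the correct law for the same labels must copy almost all observed edges.
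\end{abstract}

\section{Introduction}

A large network is often replaced by a small sketch before it is analyzed. Two standard choices are a random projection of the adjacency matrix and a random sample of its edges. \citet{zgc} studied both under the stochastic block model (SBM), allowing a rank-deficient link matrix. They gave conditions under which spectral clustering has the same error bounds on the sketch as on the network, and concluded that the sketch can be treated much like a draw from the model. Later work sharpened these bounds and obtained exact recovery from sketches \citep{zt,ab}.

Such results concern one estimator and one loss. A statistician who keeps the sketch and discards the network needs more, because the posterior distribution and all tests and confidence statements should survive too. The classical form of this requirement is asymptotic sufficiency, and we call a sketch that meets it \emph{lossless}. If the labels can be recovered exactly, the labels and the block edge counts form a lossless sketch of $O(n)$ bits. Otherwise it is not clear that anything can be discarded.

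We determine the size of the smallest lossless sketch. As an example, take two symmetric communities with edge density $p\le1/2$ and $np\gg\log n$. Let $D$ be the signal strength, scaled so that the exact recovery threshold is $D=1$, and let $\cH_n$ be the entropy of the network. The smallest number of bits is
\begin{equation}\label{eq:intro}
\begin{cases}
(1+o(1))\,\cH_n, & 0<D<1/8,\\
n^{o(1)}\big(n+p\,n^{2-(\sqrt{8D}-1)^2}\big), & 1/8<D<1/2,\\
n^{1+o(1)}, & D>1/2,
\end{cases}
\end{equation}
and it is $o(\cH_n)$ for every $D>1/8$. With edge probabilities $\alpha\log n/n$ within and $\beta\log n/n$ between communities, the size falls from $(1+o(1))\cH_n$ to $o(\cH_n)$ at $(\alpha-\beta)\log(\alpha/\beta)=1$. Spectral clustering labels all but $o(n)$ nodes correctly on both sides of these thresholds.

The threshold has a simple explanation. Store a fitted labeling and the number of neighbors of each node in each fitted cluster. These determine the log-likelihood of the true labeling, except for terms from pairs whose two ends are both mislabeled. Each such pair has variance about $1/n$. A class of pairs can therefore be discarded when it contains far fewer than $n$ doubly mislabeled pairs. The hard part is to show that no other encoding does better.

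The paper makes three contributions. First, for a fixed number of communities, logarithmic signal and non-critical parameters, we find the limiting compression ratio and the polynomial order of the smallest lossless sketch. No rank or assortativity condition is needed. Second, we attain these bounds without knowledge of the community proportions or the link matrix, given the number of communities and the two scale parameters of the model. Third, we prove a rigidity property of the SBM: networks with overlapping posteriors nearly coincide on large sets of uncertain nodes. It gives the lower bounds for arbitrary sketches, and it extends to weak signals and bounded degrees.

Section~\ref{sec:pre} introduces the model and Section~\ref{sec:alg} the sketch. Section~\ref{sec:theory} contains the main results and Section~\ref{sec:ext} two extensions. Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:con} concludes. All proofs are in the supplemental material.

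\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The binary entropy in bits is $h$, and $\TV$ is total variation distance. Maximum and minimum are $\vee$ and $\wedge$, with $\min\emptyset=\infty$. Positive constants $c,C$ do not depend on $n$ and may change between lines.

\subsection{Stochastic block model}
Fix $K\ge2$, a probability vector $\pi$ with positive entries, and a symmetric $K\times K$ matrix $H^*$ with distinct rows. Let $p=p_n\in(0,1/2]$ and $\theta=\theta_n\in(0,1]$. Given labels $g\in[K]^n$ and a symmetric matrix $H$, the adjacency matrix $A$ is symmetric with zero diagonal and independent entries
\[
A_{ij}\sim{\rm Bernoulli}(B_{g_ig_j})\quad(i<j),\qquad \logit B_{ab}=\logit p+\theta H_{ab}.
\]
Its law is $P_{g,H}$. Put $G_a=\{i:g_i=a\}$. The signal per node is of order $np\theta^2$. Our main assumption is that one of the following holds:
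\begin{equation}\label{A1}
\begin{array}{ll}
\text{logarithmic degree:} & p=\log n/n,\quad\theta=1;\\
\text{larger degree:} & np/\log n\to\infty,\quad np(1-p)\theta^2=\log n.
\end{array}\tag{A1}
\end{equation}
The first case covers $B=(\log n/n)B_0$ for any fixed symmetric $B_0$ with positive entries and distinct rows. The second extends to dense networks.

The \emph{interaction} between changing one label from $a$ to $a'$ and another from $b$ to $b'$ is
\[
\Delta_H(a,a';b,b')=H_{ab}-H_{ab'}-H_{a'b}+H_{a'b'}.
\]
Let $\cI$ be the set of quadruples with $\Delta_{H^*}\ne0$. In terms of the standard basis, $\Delta_H=(e_a-e_{a'})^\intercal H(e_b-e_{b'})$. Hence, for any labels $\bar a,\bar b$,
\begin{equation}\label{eq:rebase}
(a,a';b,b')\in\cI\ \Longrightarrow\ (\bar a,a'';\bar b,b'')\in\cI\ \text{ for some }a''\in\{a,a'\},\ b''\in\{b,b'\}.
\end{equation}

Fix $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$. The parameter set $\cM_n$ consists of all $(g,H)$ such that $\big||G_a|/n-\pi_a\big|\le\delta_n$ for all $a$, $\|H-H^*\|_\infty\le\delta_n$, and $\Delta_H=0$ outside $\cI$. The last condition is vacuous for generic $H^*$. If $B^*$ is the link matrix of $H^*$, the entropy of $A$ is asymptotic to
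\[
\cH_n=\sum_{a,b}\cH_{ab},\qquad \cH_{ab}=\tfrac12n^2\pi_a\pi_b\,h(B^*_{ab}).
\]
In the \emph{random-label model}, the $g_i$ are i.i.d.\ with law $\pi$, and $H=H_n\to H^*$ is any known sequence. All lower bounds are proved for the average error in this model. They transfer to $\cM_n$ because $(g,H^*)\in\cM_n$ with probability $1-o(1)$.

\subsection{Lossless sketches}
A \emph{sketch} $S$ of size $\ell$ takes at most $2^\ell$ values and is drawn from a kernel $\mathsf E(\cdot\mid A)$. There is no restriction on how it is computed. A \emph{decoder} draws a graph $A'$ from a kernel $\mathsf D(\cdot\mid S)$. The \emph{loss} of the sketch is
\begin{equation}\label{eq:loss}
\min_{\mathsf D}\ \sup_{(g,H)\in\cM_n}\TV\big({\rm law}(S,A),\,{\rm law}(S,A')\big).
\end{equation}
The loss is zero exactly when $S$ is sufficient. A sequence of sketches is \emph{lossless} if its loss tends to zero. For any prior on $\cM_n$, the expected total variation distance between the posteriors given $A$ and given $S$ is at most twice the loss. For $\delta\in(0,1)$, let $\ell_n(\delta)$ be the smallest size of a sketch with loss at most $\delta$.

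\subsection{Node profiles}
The \emph{profile} of node $i$ relative to disjoint sets $\hat G_1,\dots,\hat G_K$ is the vector $x_i$ with entries
\[
x_{ib}=\frac{n\theta}{\log n}\Big(\frac1{|\hat G_b|}\sum_{j\in\hat G_b}A_{ij}-p\Big).
\]
For logarithmic degree, let $\psi(t)=e^t-1-t$ and $\psi^*(x)=(1+x)\log(1+x)-x$ for $x\ge-1$. For larger degree, let $\psi(t)=t^2/2$ and $\psi^*(x)=x^2/2$. Define
\begin{equation}\label{eq:rate}
I_a(x)=\sum_b\pi_b\{\psi^*(x_b)-H^*_{ab}x_b+\psi(H^*_{ab})\}.
\end{equation}
On its closed domain, $I_a$ is convex and continuous with compact sublevel sets. It is nonnegative and vanishes only at $m_a=(\psi'(H^*_{ab}))_b$. We set $I_a=\infty$ elsewhere.

\begin{lemma}\label{lem:ldp}
Assume \eqref{A1}. Suppose that $H\to H^*$, $|G_b|/n\to\pi_b$, and the sets $\hat G_b$ are nonrandom with $|\hat G_b\triangle G_b|=o(n)$. The profiles of nodes outside these sets are independent. If $g_i=a$, then for closed $F$ and open $O$,
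\[
\P(x_i\in F)\le n^{-\inf_FI_a+o(1)},\qquad \P(x_i\in O)\ge n^{-\inf_OI_a-o(1)}.
\]
Pairs of profiles satisfy the same bounds with the sum of their rates. In particular, $x_i\to m_a$ in probability.
\end{lemma}

Thus $I_{a'}(m_a)$ is the normalized Kullback--Leibler divergence between two labels of one node. The quantity $D_{aa'}=\min_x(I_a\vee I_{a'})(x)$ is their Chernoff information. Our results are stated in terms of
\begin{align}
T_{ab}&=\min\{I_{a'}(m_a)+I_{b'}(m_b):\ (a,a';b,b')\in\cI\},\label{eq:T}\\
\kappa(r)&=\min\{I_a(x)+I_b(y):\ (a,a';b,b')\in\cI,\ (I_a\vee I_{a'})(x)+(I_b\vee I_{b'})(y)\le r\}.\label{eq:kappa}
\end{align}
The second is a minimum of finitely many convex programs. We write $\kappa=\kappa(1)$ and $n^{-\infty}=0$.

\section{A sketch by projection and edge selection}\label{sec:alg}

For any fitted labels $\tau$,
\begin{equation}\label{eq:identity}
H_{g_ig_j}=H_{g_i\tau_j}+H_{\tau_ig_j}-H_{\tau_i\tau_j}+\Delta_H(\tau_i,g_i;\tau_j,g_j).
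\end{equation}
Multiply by $A_{ij}$ and sum over pairs. The first three terms depend on $A$ only through its product with the membership matrix of $\tau$. The last term vanishes unless both nodes are mislabeled. Algorithm~\ref{alg} stores this product, together with the edges between nodes whose labels are in doubt. The decision to keep a pair must not depend on the entries it governs, so the algorithm is cross-fitted.

\begin{algorithm}[ht]
\caption{Lossless sketch}\label{alg}
\small
\textbf{Input:} $A$, $K$, $p$, $\theta$, the case of \eqref{A1}, and a tolerance $\ve\in(0,1/2)$.

Put $L=\lceil\log\log n\rceil\vee4$ and $q=\lceil\log n\rceil$. Assign the nodes independently and uniformly to folds $F_1,\dots,F_L$, and store the folds. For each $r\le r'$, let the \emph{block} $\cB$ consist of the pairs with one end in $F_r$ and the other in $F_{r'}$. Put $W=F_r\cup F_{r'}$ and $U=[n]\setminus W$, and do the following.
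\begin{enumerate}
\item Let $M=(A-p11^\intercal)_{U\times U}$. Draw a standard Gaussian matrix $\Omega$ with $K+L$ columns, and let $Q$ be an orthonormal basis of the range of $M^{2q+1}\Omega$. Cluster the rows of $MQ$ into $\hat G_1,\dots,\hat G_K$ by the best of $q$ runs of $k$-means++.
\item Put $\hat\pi_a=|\hat G_a|/|U|$. Let $\hat B_{ab}$ be the average of $A$ on $\hat G_a\times\hat G_b$, and let $\hat H=(\logit\hat B-\logit p)/\theta$. Define $\hat I_a$ by \eqref{eq:rate} with these estimates, and put $\hat\cI=\{|\Delta_{\hat H}|>\ve\}$.
\item For $i\in W$, compute the profile $x_i$ and $\tau_i=\arg\min_a\hat I_a(x_i)$. Let $s_i(a)$ be $\hat I_a(x_i)\wedge2$, rounded down to a multiple of $1/L$.
\item Let $\cK$ consist of the pairs $\{i,j\}\in\cB$ with $s_i(a')+s_j(b')\le1+\ve$ for some $(\tau_i,a';\tau_j,b')\in\hat\cI$.
\item Store $\hat\cI$, $(\tau_i,s_i)_{i\in W}$, the entries of $A$ on $\cK$, and the counts $y_{ia}=\sum_{j:\{i,j\}\in\cB,\,\tau_j=a}A_{ij}$ for $i\in W$.
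\end{enumerate}
Undefined quantities are given fixed default values.
\end{algorithm}

The entries on $\cK$ are grouped by the value of $\{\tau_i,\tau_j\}$. Each group is coded by its number of ones, followed by its index among the strings with that many ones. Our size bounds hold with probability $1-o(1)$, uniformly over $\cM_n$. Longer outputs are replaced by an error symbol, which changes the loss by $o(1)$.

\begin{remark}
Step 1 is the random projection method of \citet{zgc}, except that it clusters the rows of the projected matrix instead of its eigenvectors. Apart from the final coding, the algorithm takes $(n+\#\text{edges})(\log n)^{O(1)}$ arithmetic operations. A plain list of the retained edges is enough for Theorem~\ref{thm:exp} below.
\end{remark}

\section{Theoretical analysis}\label{sec:theory}

We first show that the sketch is lossless. We then state the rigidity property behind the lower bounds, and combine the two to find the optimal size.

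\subsection{Losslessness}

\begin{lemma}\label{lem:pilot}
Assume \eqref{A1}. Uniformly over $\cM_n$, with probability $1-o(1)$ the following hold in every block after its clusters are renamed:

(a) $|\hat G_a\triangle G_a|=o(n)$ for all $a$, and $\hat H=H^*+o(1)$;

(b) $\max_{i\in W,\,a}|\hat I_a(x_i)-I_a(x_i)|=o(1)$.

\noindent The $o(\cdot)$ bounds are nonrandom.
\end{lemma}

\begin{theorem}\label{thm:lossless}
Assume \eqref{A1}, and let $\ve\in(0,1/2)$ be smaller than $\min_{\cI}|\Delta_{H^*}|$. Then the sketch of Algorithm~\ref{alg} is lossless.
\end{theorem}

The sketch is asymptotically sufficient for the labels and the link matrix jointly. This holds even when polynomially many nodes cannot be classified correctly.

\subsection{Rigidity}
In the random-label model, write $P_g=P_{g,H}$. Split $[n]$ into $\lceil\log n\rceil$ fixed \emph{groups} of nearly equal size. For two different groups $Z',Z''$ with union $Z$, put
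\[
w_i(a)=\P\big(g_i=a\mid g_{Z^c},\,(A_{ij})_{j\notin Z}\big),\qquad i\in Z.
\]
For $(a,a';b,b')\in\cI$ and constants $s,t\ge0$, the \emph{uncertain nodes} are
\[
V'=\{i\in Z':w_i(a)\wedge w_i(a')\ge n^{-s}\},\qquad V''=\{j\in Z'':w_j(b)\wedge w_j(b')\ge n^{-t}\}.
\]
For a second graph $A'$, let $d$ be the number of pairs in $V'\times V''$ on which $A$ and $A'$ differ. Call $A$ \emph{regular} if $\|A-p11^\intercal\|\le(\log n)^2/\theta$. Call it \emph{tame} if changing any one label of $g$ changes $\log P_g(A)$ by at most $(\log n)^2$.

\begin{proposition}\label{prop:rigid}
Consider the random-label model with $c\le np\theta^2\le C\log n$. Then $A$ is regular and tame with probability $1-o(1)$. Let a graph $A'$ and a number $\omega$ be jointly independent of $g$ given $A$, and put
\[
\Xi=\log P_g(A')-\log P_g(A)-\omega.
\]
For fixed $\ve\in(0,1)$ and large $n$, each of the following events has probability at most $n^{-\ve/20}$.

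(a) Both graphs are regular, $|\Xi|\le\log n$, and $d\ge n^{s+t+\ve}/\theta^2$.

(b) Both graphs are regular and tame, $\Xi\ge-\sqrt n(\log n)^2$, and $d\ge n^{1/2+s+t+\ve}/\theta^2$. For this part we also assume $\E e^\Xi\le1$.
\end{proposition}

The graph $A'$ may be chosen with full knowledge of $A$. Part (a) says that if it reproduces the likelihood at a posterior draw, up to a factor free of $g$, then it nearly equals $A$ between uncertain nodes.

\subsection{The optimal size}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Assume \eqref{A1} and $T_{ab}\ne1$ for all $a,b$. For every fixed $\delta\in(0,1)$,
\[
\ell_n(\delta)=\sum_{a,b:\,T_{ab}<1}\cH_{ab}+o(\cH_n).
\]
Algorithm~\ref{alg} attains this size for all small enough $\ve$. Moreover, take any sketch and decoder for which the supremum in \eqref{eq:loss} tends to zero. In the random-label model with $H=H^*$, with probability $1-o(1)$, the graphs $A'$ and $A$ differ on $o(n^2p)$ of the pairs with $T_{g_ig_j}<1$.
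\end{theorem}

Each pair of communities thus has its own threshold, and the answer does not depend on $\delta$. If the sum is nonempty and the sketch is smaller by a constant factor, the posteriors given $A$ and given $S$ become mutually singular in the random-label model. This applies to a rank-$K$ approximation stored with $O(\log n)$ bits per number, and to a uniform sample of a vanishing fraction of the edges.

\begin{theorem}[Optimal exponent]\label{thm:exp}
Assume \eqref{A1} and $D_{aa'}+D_{bb'}\ne1$ for all $(a,a';b,b')\in\cI$. For every fixed $\delta\in(0,1)$,
\[
\ell_n(\delta)=n^{o(1)}\big(n+p\,n^{2-\kappa}\big).
\]
For every $\eta>0$ and all small enough $\ve$, Algorithm~\ref{alg} has size at most $n^\eta(n+pn^{2-\kappa})$. If $\kappa=\infty$, its size is $O(n\log(np)\log\log n)$.
\end{theorem}

The exponent is informative when the degree is a power of $n$. We have $\kappa=0$ exactly when some $T_{ab}\le1$, and $\kappa=\infty$ exactly when $D_{aa'}+D_{bb'}>1$ throughout $\cI$.

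To derive \eqref{eq:intro}, let $\pi=(1/2,1/2)$ and $H^*_{11}=H^*_{22}=-H^*_{12}=\mu$ in the larger-degree case. Then $I_a(x)=\|x-m_a\|^2/4$. Hence $D=D_{12}=\mu^2/2$, $I_2(m_1)=4D$ and $T_{ab}=8D$. For $1/8<D<1/2$, the program \eqref{eq:kappa} is solved by profiles on the segment between $m_1$ and $m_2$ with $I_{a'}(x)=I_{b'}(y)=1/2$. This gives
\[
\kappa=2\big(2\sqrt D-1/\sqrt2\big)^2=(\sqrt{8D}-1)^2.
\]
For logarithmic degree with probabilities $\alpha\log n/n$ and $\beta\log n/n$, we get $T_{ab}=(\alpha-\beta)\log(\alpha/\beta)$. The exact recovery threshold there is $(\sqrt\alpha-\sqrt\beta)^2=2$ \citep{abh,mns}.

\begin{remark}
The rank of $B$ does not enter the theorems. The structure that matters is the set $\cI$. It is empty exactly when $H^*$ is additive, that is, $H^*_{ab}=u_a+u_b$ for some vector $u$. The matrix of odds then has rank one, and the degree sequence is exactly sufficient, as in the $\beta$-model \citep{cds}.
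\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Weak signals}
Now suppose that
\begin{equation}\label{A2}
\liminf np\theta^2>0,\qquad np\theta^2=o(\log n),\qquad \cI\ne\emptyset.\tag{A2}
\end{equation}
This includes bounded average degree, on either side of the Kesten--Stigum threshold. Under \eqref{A2} we set $T_{ab}=0$ for all $a,b$.

\begin{theorem}\label{thm:weak}
Under \eqref{A2}, $\ell_n(\delta)=(1+o(1))\cH_n$ for every fixed $\delta\in(0,1)$.
\end{theorem}

\subsection{Synthetic networks}
A weaker requirement than \eqref{eq:loss} is that $A'$ alone have nearly the law of $A$ under each parameter. This is the deficiency criterion of \citet{lc64}. It asks for a synthetic network on the same nodes with the same unknown labels, and it does not explicitly ask that $A'$ share any edge with $A$.

\begin{theorem}\label{thm:copy}
Consider the random-label model under \eqref{A1} or \eqref{A2}. Let $A'$ be drawn from any kernel applied to $A$, and suppose that $\TV({\rm law}(g,A'),{\rm law}(g,A))\le\delta<1$. Then, with probability at least $1-\delta-o(1)$, the two graphs differ on $o(n^2p)$ of the pairs with $T_{g_ig_j}<1/2$. If $\delta$ is fixed and $A'$ is decoded from a sketch, that sketch has size at least
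\[
\sum_{a,b:\,T_{ab}<1/2}\cH_{ab}-o(\cH_n).
\]
\end{theorem}

Under \eqref{A2} this covers all pairs, so the full entropy is also necessary for the deficiency criterion. Under \eqref{A1}, we do not know whether $1/2$ can be replaced by $1$ in this theorem.

\section{Related work and discussion}\label{sec:rel}

The related work falls into three groups: sketching of networks, approximate sufficiency, and the sources of our techniques.

\citet{zgc} bound the errors of randomized spectral clustering. \citet{zt} give row-wise bounds and phase transitions in the number of power iterations. Recovery from subsampled semidefinite programs is studied by \citet{mx} and \citet{ab}, under memory limits by \citet{ylp}, and under query limits by \citet{bmot}. These papers aim at recovering the labels. The limit of exact recovery is governed by the Chernoff information \citep{as}. Our threshold involves Kullback--Leibler divergences instead, and $\kappa$ is an error trade-off of the type studied by \citet{hoeffding}, applied to two nodes at once. \citet{abbe} and \citet{wvcb} study the compression of SBM graphs when the aim is to reproduce the graph itself. Theorem~\ref{thm:threshold} shows when a purely statistical aim forces such a reproduction.

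Approximate sufficiency and its distinction from deficiency are due to \citet{lc64,lc74}. The closest work on size is that of \citet{ht}. For $n$ independent observations from a regular family of fixed dimension $k$, they show that about $\frac k2\log n$ bits are needed, whether or not the encoder knows the parameter. In the SBM, an encoder that knows the labels can send them in $O(n)$ bits, while Theorem~\ref{thm:copy} can require order $n^2$ bits of one that does not. Gaps of this kind are known in blind compression of many independent copies of an ensemble \citep{ki,alt}. Here the labels are coupled through one network. To our knowledge, neither the threshold \eqref{eq:T} nor the exponent \eqref{eq:kappa} has been obtained before.

Several tools are borrowed. Splitting nodes to refine a clustering appears in \citet{lz}, and clustering the rows of a low-rank approximation in \citet{gmzz}. The proof of Proposition~\ref{prop:rigid} uses the Hubbard--Stratonovich decomposition of a spin system into product measures, as in \citet{bb}. It also uses the decoupling argument of \citet{ctv} for quadratic forms.

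\section{Conclusion}\label{sec:con}

At logarithmic signal and away from critical values, we found the limiting compression ratio and the polynomial order of the smallest asymptotically sufficient sketch of an SBM. Random projection and edge selection together attain both, when edges are selected by the uncertainty of their ends. Below the Kullback--Leibler threshold, every lossless sketch determines almost all of the relevant edges.

We have not treated the critical cases, a growing number of communities, or degree corrections. The decoder in Theorem~\ref{thm:lossless} certifies sufficiency, but we do not claim that it is efficient. The sharp threshold for the deficiency criterion also remains open when some $T_{ab}$ lies in $[1/2,1]$.

\newpage
\begin{center}{\large\bf Supplemental Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

Throughout, $B_{ab}\asymp p$, $1-B_{ab}\asymp1$ and $B_{ab}-p=O(p\theta)$. Put
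\[
\gamma(t)=\log(1-p+pe^{\theta t})-p\theta t,
\]
which is $O(p\theta^2)$ for bounded $t$. The log-likelihood ratio of ${\rm Bernoulli}(B_{ab})$ to ${\rm Bernoulli}(p)$ at $A_{ij}$ is
\begin{equation}\label{eq:llr}
\theta H_{ab}(A_{ij}-p)-\gamma(H_{ab}).
\end{equation}
Theorem 5.2 of \citet{lr} gives, for each $g$ and with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:LR}
\|A-\E(A\mid g)\|\le C\sqrt{np+\log n}.
\end{equation}
Uniform statements are proved along an arbitrary sequence of parameters and of conditioning values.

\subsection*{Proof of Lemma \ref{lem:ldp}}
Different profiles use disjoint sets of entries, so they are independent. Under \eqref{A1}, $(n/\log n)\gamma\to\psi$ locally uniformly. An entry with parameter $H_{ab}$ satisfies $\log\E e^{\theta t(A_{ij}-p)}=\gamma(H_{ab}+t)-\gamma(H_{ab})$. Since $|\hat G_b|=(\pi_b+o(1))n$ and only $o(n)$ of its nodes have another label,
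\[
\frac1{\log n}\log\E\exp\Big(\log n\sum_b\pi_bt_bx_{ib}\Big)\to\sum_b\pi_b\{\psi(H^*_{ab}+t_b)-\psi(H^*_{ab})\}.
\]
The limit is finite and differentiable everywhere. Its Legendre transform for this pairing is $I_a$. The G\"artner--Ellis theorem \citep[Theorem 2.3.6]{dz} gives the bounds, for one profile and for two. \QED

\subsection*{Proof of Lemma \ref{lem:pilot}}
It suffices to treat one block with failure probability $o(L^{-2})$. By Chernoff's inequality we may assume $|W|\le3n/L$. The matrix $M_0=(B_{g_ig_j}-p)_{i,j\in U}$ has rank at most $K$, and $\|M-M_0\|\le C\sqrt{np}$ by \eqref{eq:LR}. So the $(K+1)$th singular value $\sigma_{K+1}(M)$ is at most $C\sqrt{np}$. By Theorem 9.2 and Corollary 10.9 of \citet{hmt}, with probability at least $1-6L^{-L}$,
\[
\|M-MQQ^\intercal\|\le(Cn)^{1/(2q+1)}\sigma_{K+1}(M)\le C\sqrt{np}.
\]
The matrix $MQQ^\intercal-M_0$ has rank at most $2K+L$, so $\|MQQ^\intercal-M_0\|_{\rm F}^2\le CLnp$.

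The rows of $MQ$ and $MQQ^\intercal$ are isometric, and $M_0$ has $K$ distinct rows. The optimal $k$-means cost is therefore at most $CLnp$. One run of $k$-means++ has expected cost at most $8(\log K+2)$ times the optimum \citep{av}. Hence, with probability at least $1-2^{-q}$, the matrix $\hat M$ of assigned centers satisfies $\|\hat M-M_0\|_{\rm F}^2\le CLnp$.

Rows of $M_0$ from different communities have squared distance at least $cnp^2\theta^2\ge cp\log n$. So all but $O(Ln/\log n)$ nodes have a center within one third of the minimum distance from their row of $M_0$. Every community contains such nodes, and such nodes from different communities have different centers. There are only $K$ centers, so such nodes from one community share a center. Thus $|\hat G_a\triangle G_a|=o(n)$. It follows that
\[
\hat B_{ab}=B_{ab}+o(p\theta)+O(\sqrt{np}/n)=B_{ab}+o(p\theta),
\]
which proves (a).

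Condition on the folds, the internal randomness and $A_{U\times U}$. By Lemma~\ref{lem:ldp}, with probability $1-O(1/n)$ all profiles of nodes in $W$ lie in the compact set $\{\min_aI_a\le3\}$. On that set $\hat I_a-I_a\to0$ uniformly, which proves (b). \QED

\subsection*{Proof of Theorem \ref{thm:lossless}}
Fix $(g,H)\in\cM_n$. For a block $\cB$, the objects $\hat\cI,\tau,s,\cK$ depend on $A$ only through entries with an end in $U$. Given the folds, they are independent of the entries in $\cB$. Put
\[
\Delta_{ij}=\Delta_H(\tau_i,g_i;\tau_j,g_j),\qquad \cR_\cB=\{\{i,j\}\in\cB\setminus\cK:\Delta_{ij}\ne0\}.
\]
Here the cluster names are permuted to minimize $|\cR_\cB|$, with a fixed rule for ties. Let $\cE$ be the event that $|\cR_\cB|\le n^{1-\ve/2}$ for all blocks. It is determined by $(g,H,S)$.

\emph{The event $\cE$ is likely.} It is enough to bound $|\cR_\cB|$ under the naming of Lemma~\ref{lem:pilot}. On the event of that lemma, $\hat\cI=\cI$. A pair in $\cR_\cB$ has $(\tau_i,g_i;\tau_j,g_j)\in\cI$ and was not kept. Hence $s_i(g_i)+s_j(g_j)>1+\ve$, and so
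\[
I_{g_i}(x_i)+I_{g_j}(x_j)\ge1+3\ve/4.
\]
Given clusters that satisfy Lemma~\ref{lem:pilot}(a), Lemma~\ref{lem:ldp} bounds the expected number of pairs with this property by $n^{1-3\ve/4+o(1)}$. Markov's inequality and a union bound give $\P(\cE)\to1$.

\emph{Approximate factorization.} Up to a function of $(g,H)$, the log-likelihood is $\sum_{i<j}A_{ij}(\logit p+\theta H_{g_ig_j})$. The counts $y$ determine the number of edges. By \eqref{eq:identity},
\[
\sum_{\cB}A_{ij}H_{g_ig_j}=\sum_{i\in W}\sum_a y_{ia}\big(H_{g_ia}-\tfrac12H_{\tau_ia}\big)+\sum_{\cK}\Delta_{ij}A_{ij}+\sum_{\cR_\cB}\Delta_{ij}A_{ij}.
\]
So there is a function $\Phi$ such that, whenever $\mathsf E(S\mid A)>0$,
\[
\log P_{g,H}(A)=\Phi(g,H,S)+R,\qquad R=\sum_\cB R_\cB,\qquad R_\cB=\theta\sum_{\cR_\cB}\Delta_{ij}(A_{ij}-B_{g_ig_j}).
\]
For every real $x$ we have $\log\E e^{x(A_{ij}-B_{g_ig_j})}\le Cpx^2e^{|x|}$. By the independence noted above, for $|\lambda|\le2L^2$,
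\[
\E\big[e^{\lambda R_\cB}1\{|\cR_\cB|\le n^{1-\ve/2}\}\big]\le\exp\big(Cn^{1-\ve/2}p\theta^2L^4e^{CL^2}\big)=1+o(1).
\]
There are at most $L^2$ blocks, so H\"older's inequality gives $\E[e^{\pm2R}1_\cE]\le1+o(1)$. Therefore
\begin{equation}\label{eq:L2}
\E[(e^{-R}-1)^21_\cE]\le\E[(e^{2R}+e^{-2R}-2)1_\cE]=o(1).
\end{equation}

\emph{The decoder.} Let $\mathsf D(A\mid S)=\mathsf E(S\mid A)/\sum_{\tilde A}\mathsf E(S\mid\tilde A)$. It does not depend on the parameter. Let $P$ be the law of $(S,A)$, and define the measure
\[
\tilde P(S,A)=P(S,A)e^{-R}1_\cE=\mathsf E(S\mid A)\,e^{\Phi(g,H,S)}1_\cE.
\]
The second expression shows that $\tilde P(S,A)=\tilde P(S)\mathsf D(A\mid S)$. The first, with \eqref{eq:L2}, shows that $\|P-\tilde P\|_1\to0$. Hence
\[
\sum_{S,A}|P(S,A)-P(S)\mathsf D(A\mid S)|\le2\|P-\tilde P\|_1\to0.
\]
\QED

\subsection*{Proof of Proposition \ref{prop:rigid}}
By \eqref{eq:LR}, $\|A-p11^\intercal\|\le C\sqrt{np+\log n}+Cnp\theta\le C\log n/\theta$ with high probability. By \eqref{eq:llr}, the effect of changing one label is, given $g$, a sum of independent bounded terms with total mean and variance $O(\log n)$. Bernstein's inequality and a union bound give tameness.

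\emph{Step 1: making the posterior a product.} Let $\cG$ be generated by $(A,A',\omega,g_{Z^c})$. It determines $V'$, $V''$ and $d$. Let $z\in\{0,1\}^{Z\times[K]}$ have entries $z_{ia}=1\{g_i=a\}$. Given $\cG$, the law of $g_Z$ is proportional to
\[
\prod_{i\in Z}w_i(g_i)\cdot\exp(z^\intercal Jz/2),\qquad J_{ia,jb}=1\{i\ne j\}\big(\theta H_{ab}(A_{ij}-p)-\gamma(H_{ab})\big).
\]
Put $\Sigma=J+\|J\|I\succeq0$. Observe $Y=\Sigma^{1/2}z+N$, where $N$ is an independent standard Gaussian vector. Since $\|z\|^2=|Z|$, the Gaussian likelihood cancels the quadratic term. Given $(\cG,Y)$, the labels in $Z$ are therefore independent, with laws
\[
\nu_i(a)\propto w_i(a)e^{\varphi_{ia}},\qquad \varphi=\Sigma^{1/2}Y=Jz+\|J\|z+\Sigma^{1/2}N.
\]

We have $p\theta^2|Z|=O(1)$. By \eqref{eq:LR}, $\|J\|=O(\sqrt{\log n})$ with probability $1-O(1/n)$. Given $g$, each entry of $Jz$ is a sum of independent bounded terms with total mean and variance $O(1)$. Its moment generating function is thus $O(1)$ at every fixed argument, and $\|Jz\|_\infty\le(\ve/20)\log n$ with probability $1-O(1/n)$. Given $A$, each entry of $\Sigma^{1/2}N$ is centered Gaussian with variance $\|J\|$. So $\|\varphi\|_\infty\le(\ve/10)\log n$ with probability $1-O(1/n)$, and then
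\begin{equation}\label{eq:nu}
\nu_i(a)\ge n^{-\ve/5}w_i(a)\quad\text{for all }i,a.
\end{equation}
Fix $(\cG,Y)$ such that \eqref{eq:nu} holds, both graphs are regular, and $d$ satisfies the bound in (a) or (b).

\emph{Step 2: reduction to fair signs.} Put $u=n^{-s-\ve/5}$ and $v=n^{-t-\ve/5}$. By \eqref{eq:nu}, the label of $i\in V'$ can be generated as follows. With probability $u$ the node is \emph{active}, and a fair sign chooses between $a$ and $a'$. Otherwise the label is drawn from the remaining part of $\nu_i$. Do the same on $V''$ with $v,b,b'$.

Up to a $\cG$-measurable term, $\Xi=\theta\sum_{i<j}(A'-A)_{ij}H_{g_ig_j}$. Given the active sets and all inactive labels, it follows that
\[
\Xi=\Xi_0+f^\intercal\xi+\tfrac12\xi^\intercal\Gamma\xi.
\]
Here $\xi=(\xi',\xi'')$ collects the signs on $V'$ and $V''$, and $\Gamma$ is symmetric with zero diagonal. Each of the four blocks of $\Gamma$ is a submatrix of $A'-A$ times $O(\theta)$. By regularity, $\|\Gamma\|\le C(\log n)^2$.

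Let $\Gamma_\times$ be the block with rows in $V''$ and columns in $V'$. Then
\[
\|\Gamma_\times\|_{\rm F}^2=\big(\theta\Delta_H(a,a';b,b')/4\big)^2\,d_0,
\]
where $d_0$ counts the disagreements in $V'\times V''$ with both ends active. Each node is in at most $\|A'-A\|^2\le4(\log n)^4/\theta^2$ disagreements. So $d_0$ has mean $uvd$ and variance at most $Cuvd(\log n)^4/\theta^2$. We have $\theta^2uvd\ge n^{3\ve/5}$ in (a) and $\theta^2uvd\ge n^{1/2+3\ve/5}$ in (b). By Chebyshev's inequality, except with probability $n^{-\ve/2}$,
\begin{equation}\label{eq:frob}
\|\Gamma_\times\|_{\rm F}^2\ge n^{\ve/2}\ \text{ in (a)},\qquad \|\Gamma_\times\|_{\rm F}^2\ge n^{(1+\ve)/2}\ \text{ in (b)}.
\end{equation}
Fix active sets satisfying \eqref{eq:frob}, and fix the inactive labels.

We use the following fact twice. Let $\zeta$ have i.i.d.\ symmetric entries bounded by one, with variance at least $1/2$, and let $f_0$ be fixed. Then $\|f_0+\Gamma_\times\zeta\|^2$ has mean at least $\|f_0\|^2+\|\Gamma_\times\|_{\rm F}^2/2$ and variance at most $\|\Gamma\|^2(4\|f_0\|^2+2\|\Gamma_\times\|_{\rm F}^2)$. Therefore
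\begin{equation}\label{eq:small}
\P\big(\|f_0+\Gamma_\times\zeta\|^2<\|\Gamma_\times\|_{\rm F}^2/4\big)\le32\|\Gamma\|^2/\|\Gamma_\times\|_{\rm F}^2.
\end{equation}

\emph{Step 3: part (a).} Let $\tilde\xi$ be an independent copy of $\xi$, and put $(\zeta',\zeta'')=(\xi-\tilde\xi)/2$. By two applications of Cauchy--Schwarz, $\P(|\Xi|\le\log n)^4$ is at most the probability that $|\Xi|\le\log n$ at all four points $(\xi',\xi'')$, $(\tilde\xi',\xi'')$, $(\xi',\tilde\xi'')$, $(\tilde\xi',\tilde\xi'')$. The mixed second difference of these four values is $4\zeta''^\intercal X$, where $X=\Gamma_\times\zeta'$. Thus
\[
\P(|\Xi|\le\log n)^4\le\P(|\zeta''^\intercal X|\le\log n).
\]
By \eqref{eq:small} and Hoeffding's inequality, $\|X\|\ge n^{\ve/4}/2$ and $\|X\|_\infty\le\|\Gamma\|\log n$, except with probability $n^{-\ve/2+o(1)}$. For such $X$, the Berry--Esseen theorem bounds the last probability by
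\[
C(\log n+\|X\|_\infty)/\|X\|\le n^{-\ve/4+o(1)}.
\]
Taking fourth roots and adding the earlier exceptions gives $n^{-\ve/16+o(1)}$. This proves (a).

\emph{Step 4: part (b).} Condition also on $\xi'$. Then
\[
\Xi=\Xi_1+f_1^\intercal\xi''+\tfrac12\xi''^\intercal\Gamma''\xi'',\qquad f_1=f''+\Gamma_\times\xi',
\]
where $f''$ and $\Gamma''$ are the parts of $f$ and $\Gamma$ on $V''$. By \eqref{eq:small}, $\|f_1\|^2\ge n^{(1+\ve)/2}/4$ except with probability $n^{-1/2}$. Since $\E e^\Xi\le1$, the conditional mean of $e^\Xi$ is at most $n$, except on an event of total probability $1/n$.

If both graphs are tame, flipping one sign changes $\Xi$ by at most $2(\log n)^2$. This means $\|f_1+\Gamma''\xi''\|_\infty\le(\log n)^2$. By Hoeffding's inequality, $\|\Gamma''\xi''\|_\infty\le C(\log n)^3$ with probability $1-O(1/n)$. So if $\|f_1\|_\infty>(\log n)^4$, tameness has conditional probability $O(1/n)$. We may thus assume $\|f_1\|_\infty\le(\log n)^4$.

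Let $\lambda=(\log n)^{-4}$. The product law on $\xi''$ with mean $\lambda f_1$ has relative entropy at most $\lambda^2\|f_1\|^2$ with respect to the uniform law. The Gibbs variational inequality gives
\[
\log n\ge\Xi_1+\lambda\|f_1\|^2-\tfrac12\lambda^2\|\Gamma\|\|f_1\|^2-\lambda^2\|f_1\|^2\ge\Xi_1+\tfrac12\lambda\|f_1\|^2.
\]
The conditional mean of $\Xi$ is therefore $\Xi_1\le-n^{(1+\ve)/2-o(1)}$. Its conditional variance is at most $\|f_1\|^2+n\|\Gamma\|^2\le n^{1+o(1)}$. By Chebyshev's inequality, $\Xi\ge-\sqrt n(\log n)^2$ has conditional probability at most $n^{-\ve+o(1)}$. \QED

\subsection*{Three lemmas for the lower bounds}
These lemmas concern the random-label model under \eqref{A1} or \eqref{A2}. A \emph{list} is a fixed finite set of triples, each consisting of a quadruple in $\cI$ and exponents $s,t$. For $\varrho\in\{1/2,1\}$, say that $A'$ is \emph{$\varrho$-close} to $A$ if
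\[
d<n^{1-\varrho+s+t+\ve}/\theta^2
\]
for every triple in the list and every ordered pair of different groups. There are $O((\log n)^2)$ such conditions.

\begin{lemma}\label{lem:couple}
Suppose a sketch and a decoder satisfy $\TV({\rm law}(g,S,A),{\rm law}(g,S,A'))\le\delta+o(1)$ for a fixed $\delta<1$. Let $\P_2$ be the law under which $A'$ is instead a conditionally independent copy of $A$ given $(g,S)$. For any list and any $\ve\in(0,1)$, the $\P_2$-probability that $A'$ is $1$-close to $A$ is bounded away from zero. It tends to one if $\delta=0$.
\end{lemma}

\noindent\emph{Proof.} The ratio of the two laws at $(g,S,A)$ is
\[
r(A)=\frac{P_g(A)\,\mathsf E(S\mid A)}{P_g(S)\,\mathsf D(A\mid S)}.
\]
Put $\beta=(1-\delta)/8$. The minimum of the two laws has mass at least $4\beta$. Each of $\{r<\beta\}$ and $\{r>1/\beta\}$ carries at most $\beta$ of this mass. So the event $\cE$ that $A$ is regular and $\beta\le r(A)\le1/\beta$ has probability at least $\beta$. If $\delta=0$, its probability tends to one. Let $\cE'$ be the same event for $A'$. By Jensen's inequality, $\P_2(\cE\cap\cE')\ge\P(\cE)^2$.

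Let $\P_{\mathsf D}$ be the law of $(g,S,A,A')$ when $A'$ comes from the decoder. On $\cE'$ we have $\P_2\le\beta^{-1}\P_{\mathsf D}$. The factor $P_g(S)$ cancels in $\log r(A')-\log r(A)$. This difference therefore equals $\Xi$ for a number $\omega$ that depends only on $(S,A,A')$; we set $\omega=0$ where it is not finite. On $\cE\cap\cE'$ we have $|\Xi|\le2\log(1/\beta)$. Under $\P_{\mathsf D}$, the pair $(A',\omega)$ is independent of $g$ given $A$. By Proposition~\ref{prop:rigid}(a) and a union bound, the event that $\cE\cap\cE'$ holds and $A'$ is not $1$-close has $\P_{\mathsf D}$-probability $o(1)$. Its $\P_2$-probability is then $o(1)$ as well. \QED

\begin{lemma}\label{lem:cover}
Let $\cP_\varrho$ be the set of pairs with $T_{g_ig_j}<\varrho$. There are a list and an $\ve>0$ such that $(g,A)$ has the following property with probability $1-o(1)$. If $A'$ is $\varrho$-close to $A$, and their numbers of edges in $\cP_\varrho$ differ by $o(n^2p)$, then the two graphs differ on $o(n^2p)$ pairs of $\cP_\varrho$.
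\end{lemma}

\noindent\emph{Proof.} Under \eqref{A1}, let $x_i$ be the profile of $i\in Z$ relative to the sets $G_b\setminus Z$. Suppose the label proportions are $\pi+o(1)$. Summing \eqref{eq:llr} over $j\notin Z$ gives, uniformly for $x_i$ in a compact set,
\begin{equation}\label{eq:w}
w_i(a')=n^{-I_{a'}(x_i)+\min_aI_a(x_i)+o(1)}.
\end{equation}
For a node with label $a$, Lemma~\ref{lem:ldp} shows that $-\log w_i(a')/\log n$ tends in probability to $k_{aa'}=I_{a'}(m_a)$. Under \eqref{A2}, the logarithms of the ratios of the $w_i$ have mean and variance $o(\log n)$ given $g$. The same limit then holds with $k_{aa'}=0$.

For each $(a,b)$ with $T_{ab}<\varrho$, choose $(a,a';b,b')\in\cI$ with $k_{aa'}+k_{bb'}=T_{ab}$. Under \eqref{A2} this is possible by \eqref{eq:rebase}. Put $s=k_{aa'}+\ve$ and $t=k_{bb'}+\ve$, with $\ve$ so small that $T_{ab}+3\ve<\varrho$ in every case. These triples form the list.

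A pair with labels $(a,b)$ and ends in different groups lies in its set $V'\times V''$ with probability $1-o(1)$. Given $g$, this event is independent of the entry of $A$ at that pair. Only $o(n^2)$ pairs lie within one group. By Markov's inequality, with probability $1-o(1)$ the sets $V'\times V''$ cover all but $o(n^2p)$ edges of $A$ in $\cP_\varrho$. A $\varrho$-close graph has at most $n^{1-c}/\theta^2=o(n^2p)$ disagreements on these sets. It therefore contains all but $o(n^2p)$ edges of $A$ in $\cP_\varrho$. Comparing the edge counts finishes the proof. \QED

\begin{lemma}\label{lem:count}
Let $\sigma(g)\subseteq\cF\subseteq\sigma(g,A)$. Let $\cP$ be an $\cF$-measurable set of pairs whose entries, given $\cF$, are independent with means $B_{g_ig_j}$. Put $\cH(\cP)=\sum_\cP h(B_{g_ig_j})$. Let $S$ have size $\ell$, and let $A'$ be independent of $A$ given $(g,S)$. For every $\eta>0$ there is $\eta'>0$ such that
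\[
\P\big(A,A'\text{ differ on at most }\eta'p|\cP|\text{ pairs of }\cP\ \big|\ \cF\big)\le2^{\ell-(1-\eta)\cH(\cP)}+\frac{C}{\eta^2p|\cP|}.
\]
\end{lemma}

\noindent\emph{Proof.} The variable $-\log_2\P(A_\cP\mid\cF)$ has mean $\cH(\cP)\asymp|\cP|p\log(1/p)$ and variance $O(|\cP|p\log^2(1/p))$. It is at least $(1-\eta/2)\cH(\cP)$, except with probability $C/(\eta^2p|\cP|)$. A Hamming ball of radius $\eta'p|\cP|$ has at most $2^{|\cP|h(\eta'p)}$ points. Since $h(\eta'p)\le\eta'\log_2(2e/\eta')\,h(p)$, this is at most $2^{\eta\cH(\cP)/2}$ for small $\eta'$. For a fixed $A'$, the nonexceptional configurations in its ball thus have probability at most $2^{-(1-\eta)\cH(\cP)}$. Bound $\mathsf E(S\mid A)$ by one, average over $A'$ given $(g,S)$, and sum over the values of $S$. \QED

\subsection*{Proof of Theorem \ref{thm:threshold}}
\emph{Upper bound.} Each node lies in $L$ of the sets $W$, and all degrees are $O(np)$ with probability $1-o(1)$. So everything except the entries on the sets $\cK$ takes
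\begin{equation}\label{eq:over}
O(nL\log(np))=o(\cH_n)
\end{equation}
bits. For any $\beta\in(0,1)$ we have $\binom mk\le\beta^{-k}(1-\beta)^{k-m}$. Name the clusters as in Lemma~\ref{lem:pilot}, and apply this with $\beta=B_{\tau_i\tau_j}$ in each coded group. The retained entries take at most $O(L^2\log n)+\sum_\cB\sum_\cK\lambda_{ij}$ bits, where $\lambda_{ij}$ is $-\log_2$ of the ${\rm Bernoulli}(B_{\tau_i\tau_j})$ probability of $A_{ij}$.

Choose $\ve$ as in Theorem~\ref{thm:lossless}, with $1+2\ve<T_{ab}$ whenever $T_{ab}>1$. Call a retained pair exceptional if $(\tau_i,\tau_j)\ne(g_i,g_j)$ or $T_{g_ig_j}>1$. Since $x_i\to m_{g_i}$ in probability and the $m_a$ are distinct, each pair is exceptional with probability $o(1)$. This event is independent of $A_{ij}$. The exceptional pairs therefore have expected cost $o(n^2)h(p)=o(\cH_n)$. The other retained pairs cost at most $-\log_2P_{g,H}(A_{\cP_1})$. By Chebyshev's inequality, this is $\sum_{T_{ab}<1}\cH_{ab}+o(\cH_n)$ in probability. Theorem~\ref{thm:lossless} completes the upper bound.

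\emph{Lower bound.} We may assume that some $T_{ab}<1$. Let a sketch have loss at most $\delta$. Averaging over $g$ gives the hypothesis of Lemma~\ref{lem:couple}. Use the list from Lemma~\ref{lem:cover} with $\varrho=1$. Under $\P_2$ both graphs have law $P_g$, so their edge counts in $\cP_1$ differ by $o(n^2p)$ in probability. Hence, with $\P_2$-probability bounded away from zero, the graphs differ on $o(n^2p)$ pairs of $\cP_1$. Lemma~\ref{lem:count} with $\cF=\sigma(g)$ gives $\ell\ge(1-o(1))\sum_{T_{ab}<1}\cH_{ab}$.

If the supremum in \eqref{eq:loss} tends to zero, the $\P_2$-probability above tends to one. Also $\TV(\P_2,\P_{\mathsf D})=\TV({\rm law}(g,S,A),{\rm law}(g,S,A'))\to0$. This proves the last assertion. \QED

\subsection*{Proof of Theorem \ref{thm:exp}}
By compactness of sublevel sets, $\kappa(r)\to\kappa$ as $r\downarrow1$. If $\kappa=\infty$, then $\kappa(r)=\infty$ for $r$ near $1$. By assumption, every quadruple that is feasible at $r=1$ has a strictly feasible point. Moving an optimizer slightly toward such a point shows that $\kappa(r)\to\kappa$ as $r\uparrow1$ too.

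\emph{Upper bound.} On the event of Lemma~\ref{lem:pilot}, the profiles of a retained pair satisfy the constraint in \eqref{eq:kappa} with $r=1+2\ve$ for some quadruple in $\cI$. The set of such profile pairs is closed. On it, \eqref{eq:rebase} gives
\[
\min_aI_a(x)+\min_bI_b(y)\ge\kappa(1+2\ve).
\]
By Lemma~\ref{lem:ldp}, a pair falls in this set with probability at most $n^{-\kappa(1+2\ve)+o(1)}$, independently of $A_{ij}$. By Markov's inequality, at most $pn^{2-\kappa(1+2\ve)+o(1)}$ edges are retained with probability $1-o(1)$. Each costs $O(\log n)$ bits. If $\kappa=\infty$ and $\ve$ is small, no pair is retained. Add \eqref{eq:over} and apply Theorem~\ref{thm:lossless}.

\emph{The lower bound $cn$.} By Lemma~\ref{lem:pilot}, some estimator based on $A$ finds $g$ up to a permutation and $o(n)$ errors, with probability $1-o(1)$. Applied to the decoded graph, it succeeds with probability at least $1-\delta-o(1)$. Any fixed labeling is this close to $g$ with probability at most $2^{-cn}$. Summing over the values of $S$ bounds the success probability by $2^{\ell-cn}$. So $\ell\ge cn-O(1)$.

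\emph{The lower bound $pn^{2-\kappa-o(1)}$.} Let $\kappa<\infty$ and $\eta>0$. Choose a quadruple and a strictly feasible $(x,y)$ with $I_a(x)+I_b(y)\le\kappa+\eta$. By \eqref{eq:rebase}, we may assume that $a$ minimizes $I_\cdot(x)$ and $b$ minimizes $I_\cdot(y)$. Take $0<\ve\le\eta$ with $I_{a'}(x)+I_{b'}(y)+6\ve\le1$, and put
\[
s=I_{a'}(x)-I_a(x)+\ve,\qquad t=I_{b'}(y)-I_b(y)+\ve.
\]
Fix two groups. By \eqref{eq:w}, every node of $Z'$ whose profile is in a small neighborhood of $x$ belongs to $V'$. The same holds for $Z''$, $y$ and $V''$. The profiles are independent given $g$. So Lemma~\ref{lem:ldp} and binomial concentration give, with probability $1-o(1)$,
\[
|V'|\ge n^{1-I_a(x)-\ve},\qquad |V''|\ge n^{1-I_b(y)-\ve}.
\]
For $\cP=V'\times V''$ we then have
\[
\frac{n^{s+t+\ve}/\theta^2}{p|\cP|}\le\frac{n^{I_{a'}(x)+I_{b'}(y)+5\ve-1}}{np\theta^2}\le n^{-\ve}.
\]
In particular $p|\cP|\to\infty$. By Lemma~\ref{lem:couple}, with $\P_2$-probability bounded away from zero, $A$ and $A'$ differ on $o(p|\cP|)$ pairs of $\cP$. Apply Lemma~\ref{lem:count}, with $\cF$ generated by $g$ and the entries between $Z$ and $Z^c$. It gives $\ell\ge c\,pn^{2-\kappa-3\eta}$. Since $\eta$ is arbitrary, the theorem follows. \QED

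\subsection*{Proof of Theorem \ref{thm:weak}}
The lower bound in the proof of Theorem~\ref{thm:threshold} uses only Lemmas \ref{lem:couple}--\ref{lem:count}. These hold under \eqref{A2}, where $\cP_1$ contains all pairs. For the upper bound, fix $\eta>0$ and consider the graphs with $P_{g,H^*}(A)\ge2^{-(1+\eta)\cH_n}$ for some $g$. There are at most $K^n2^{(1+\eta)\cH_n}$ of them. By Chebyshev's inequality, $A$ is one of them with probability $1-o(1)$, uniformly over $\cM_n$. Store its index, and note that $n=o(\cH_n)$. \QED

\subsection*{Proof of Theorem \ref{thm:copy}}
Let $\bar P$ be the marginal law of $A$, and put $\iota(g,A)=\log(P_g(A)/\bar P(A))$. We first bound its variance. Changing one entry of $A$ changes $\iota$ by $O(\theta)$. The Efron--Stein inequality gives ${\rm Var}(\iota\mid g)\le Cn^2p\theta^2$.

Let $P_0$ be the law with all edge probabilities equal to $p$, and write $\iota=\log(P_g/P_0)-\log(\bar P/P_0)$. Given $g$, the mean of the first term is a sum over pairs of divergences of size $O(p\theta^2)$. The second term does not involve $g$, and it changes by $O(\theta)$ when one entry changes. Changing one label alters $n-1$ edge probabilities by $O(p\theta)$. Coupling the entries shows that $\E(\iota\mid g)$ changes by $O(np\theta^2)$. A second use of Efron--Stein yields ${\rm Var}(\iota)\le Cn(\log n)^2$.

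Call $(g,A)$ \emph{typical} if $A$ is regular and tame, $|\iota(g,A)-\E\iota|\le\frac12\sqrt n(\log n)^2$, and the edge count in $\cP_{1/2}$ is within $(n^2p)^{2/3}$ of its mean given $g$. This has probability $1-o(1)$. Hence $(g,A)$ and $(g,A')$ are both typical with probability at least $1-\delta-o(1)$.

Put $\omega=\log(\bar P(A')/\bar P(A))$, so that $\Xi=\iota(g,A')-\iota(g,A)$. If $\mu_A$ denotes the posterior of $g$ computed from $A$, then $e^\Xi=\mu_{A'}(g)/\mu_A(g)$. Given $(A,A')$, the labels have law $\mu_A$, so $\E e^\Xi=1$. When both pairs are typical, $\Xi\ge-\sqrt n(\log n)^2$. Apply Proposition~\ref{prop:rigid}(b) to the list from Lemma~\ref{lem:cover} with $\varrho=1/2$. With probability at least $1-\delta-o(1)$, both pairs are typical and $A'$ is $\frac12$-close to $A$. Lemma~\ref{lem:cover} now gives the first assertion. Lemma~\ref{lem:count}, with $\cF=\sigma(g)$ and $\cP=\cP_{1/2}$, gives the second. \QED

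\end{document}
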